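# Cooperative Multi-agent Bandits: Protecting the Worst Agent Costs Θ(KM) Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ agents play the same $K$-armed bandit for $T$ slots, the DoE-bandit algorithm of Yang et al. gives each of them a $1/M$ share of the optimal regret using $O(KM\log\Delta^{-1})$ messages, where $\Delta$ is the smallest gap. Known lower bounds do not explain the product $KM$, and the product can be avoided if the shares need only be equal in expectation. DoE-bandit does more: it controls the regret of whichever agent fares worst in the actual run, however many arms are optimal. We determine the price of that guarantee. For $K$ and $M$ at least polylogarithmic in $T$, and for small gaps, $\Theta(KM\log\Delta^{-1}/\log^2T)$ messages of logarithmic length are necessary and sufficient. In the worst case over instances this is $\Theta(KM)$ bits. The lower bound allows leaders, broadcasts, shared randomness and signalling by silence.

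## 1 Introduction

Agents that face a common learning task can divide the cost of exploration, provided that they exchange what they learn. In a swarm of drones or a group of servers, the manner of division matters, because one badly performing member can hold back the rest. This paper asks how much communication an even division requires.

We study cooperative multi-agent multi-armed bandits, in which $M$ agents repeatedly pull arms of one stochastic $K$-armed instance. Two families of algorithms are relevant.

| Result | Regret that is controlled | Messages |
|---|---|---|
| DPE2 [2] | group | $O(K^2M^2\Delta^{-2})$ |
| DEMAB, gap-dependent version [3] | group | $O(M\log T)$ |
| Lower bound [3] | group | $\Omega(M)$ |
| DoE-bandit [1] | worst agent | $O(KM\log\Delta^{-1})$ |
| Lower bound (**this work**) | worst agent | $\Omega(KM\log\Delta^{-1}/\log^2T)$ |
| Screen-bandit (**this work**) | worst agent | $O(KM\log\Delta^{-1}/\log^2T)$ |

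*Table 1: Earlier bounds and ours. The last two rows are in the parameter range of Corollary 1.*

The first family gives different agents different jobs. DPE2 [2] leaves exploration to a leader. DEMAB [3] divides the arms among the agents, and its communication is nearly independent of $K$. Either can be made fair in expectation by rotating the agents' roles at random. In a given run, however, an agent that is handed a bad arm still pays for it.

The second family has every agent explore every arm. UCB-TCOM [4] uses $O(KM\log\log T)$ messages. DoE-bandit, due to Yang, Wang, Hajiesmaili, Zhang, Lui and Towsley [1], uses $O(KM\log\Delta^{-1})$. The theorem in [1] is stated for the largest expected regret of an agent. Since all its agents pull the same arm in each slot, its proof also bounds the *expected largest* regret. We call this the worst-agent regret.

Existing lower bounds are far below the cost of the second family. Wang et al. [3] prove that $\Omega(M)$ communication is needed, and Karpov and Zhang [5] bound the number of rounds using two-armed instances. We recall, but have not been able to check, that a later version of [1] adds a bound of order $\max\{M,\log\Delta^{-1}\}$. For best-arm identification, $\Omega(KM)$ bits are needed when the agents face different instances, but $\tilde O(M)$ suffice when they face the same one [6]. We know of no earlier lower bound of product form for a common instance.

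A separate literature studies distributed detection of one biased coordinate among many. Shamir [7] and Braverman et al. [8] prove product-form bounds there, and these are the closest antecedents of our argument. In those problems each machine is given a fixed sample and the size of the bias is fixed. Bandit agents choose their own samples and do not know the gaps.

### 1.1 Contributions

We prove that every algorithm with the worst-agent guarantee of DoE-bandit sends $\Omega(KM\log\Delta^{-1}/\log^2T)$ messages (Theorem 1). The proof has two new parts. First, the regret guarantee itself forces the samples of each arm to be scattered over many agents. Second, the resulting detection problem must be paid for separately at every scale of gap, although the scales share samples.

We then give an algorithm, Screen-bandit, that meets this bound up to a constant (Theorem 2). In the range of Corollary 1, the message bound of [1] can therefore be improved by a factor of order $\log^2T$ and no more. Both theorems also cover smaller speed-ups.

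The lower bound uses two features of the guarantee: the maximum over agents is inside the expectation, and several arms may be optimal. DoE-bandit has both. If either is dropped, $O((K+M)\log T)$ messages suffice (Proposition 1).

## 2 Problem Description

There are $M\ge2$ agents, $K\ge2$ arms and a known horizon $T$. In each slot every agent pulls one arm. Pulls of arm $i$ give independent, identically distributed rewards in $[0,1]$ with mean $\mu(i)$. Write $\mu^*=\max_i\mu(i)$ and $\Delta_i=\mu^*-\mu(i)$, and let $\Delta$ be the smallest positive gap.

If agent $j$ pulls arm $i$ a total of $N^j_T(i)$ times, its regret in the run is $R_T^j=\sum_i\Delta_iN_T^j(i)$. Put $R_T^{\max}=\max_jR_T^j$. Then
$$
\frac1M\sum_j\mathbb E[R_T^j]\ \le\ \max_j\mathbb E[R_T^j]\ \le\ \mathbb E[R_T^{\max}].
$$
The middle quantity is the maximum individual regret of [1]. The last is the *worst-agent regret*.

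Let $L$ be the least power of two with $L\ge4\ln(2KMT)$, so $L\ge16$. A *message* is a string of $L$ bits sent from one agent to another. It can hold an arm index or a sum of Bernoulli rewards. As in [1], the network is complete, lossless and free of delay. Before each slot the agents may hold up to $KMT$ synchronous rounds of exchange; our algorithm uses two. For the lower bound we also allow shared randomness, and we count a broadcast as one message.

For a positive integer $s$ and a constant $C$, we study the guarantee
$$
\mathbb E[R_T^{\max}]\le C\sum_{i:\Delta_i>0}\Big(\frac1{s\Delta_i}+1\Big)\qquad\text{on every instance.}\tag{1}
$$
The optimal order $\sum_i\log T/(M\Delta_i)$ corresponds to $s=\lfloor M/L\rfloor$.

The analysis of DoE-bandit gives (1) with this $s$ when its confidence parameter is a sufficiently small inverse polynomial in $KMT$. Indeed, Lemma 2 of [1] bounds the pulls of each suboptimal arm on a single event of high probability. That argument does not need a unique optimal arm, and all agents make the same pulls.

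## 3 Algorithm

Section 3.1 describes an estimator that costs a few bits per agent and arm. Section 3.2 builds Screen-bandit on it. Fix an integer $s$ with $L^2\le s\le M/L$, and form $L$ disjoint *teams* of $s$ agents each. Agent 1 also acts as coordinator, which involves no additional pulls.

### 3.1 The Estimation Subroutine

The coordinator keeps a *centre* $\theta\in[0,1]$, initially $0$. To *measure* a set $S$ of arms with a set $J$ of agents and $n$ pulls, it sends $S$, $n$ and $\theta$ to the agents in $J$.

Each $j\in J$ pulls each $i\in S$ exactly $n$ times and computes the average $\bar X^j(i)$ of these rewards. It rounds $\sqrt n(\bar X^j(i)-\theta)$ at random, without bias, to an adjacent integer $Z^j(i)$. This *report* is written with a sign and a unary code, in $|Z^j(i)|+2$ bits. The agent concatenates its reports and sends them to the coordinator, which forms
$$
\hat\mu(i)=\theta+\frac1{|J|\sqrt n}\sum_{j\in J}Z^j(i).
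$$
Rounding around a running estimate in this way follows Hanna et al. [9].

### 3.2 Integrating the Subroutine into an Elimination Algorithm

Screen-bandit keeps a candidate set $A$. One team looks at all candidates, and larger groups look only at those that seem unusually good or bad. The shrinking of the inspected set is adapted from median elimination [10]. Put $B=L^3$.

> **Algorithm 1: Screen-bandit.** Start with $A=\{1,\dots,K\}$. In phase $p=0,1,\dots$, put $m=4^p$ and $\varepsilon=2^{-p}/\sqrt s$.
>
> If $|A|=1$, announce the remaining arm, which everyone pulls until time $T$. Otherwise announce one *filler* arm, drawn uniformly from $A$. Throughout the phase, every agent that is not measuring pulls the filler and discards the reward.
>
> 1. **Prune.** Team 1 measures $A$ with $m$ pulls. Remove the arms whose estimate is more than $2\varepsilon\sqrt L$ below the largest. Set $\theta$ to the largest estimate, clipped to $[0,1]$ and rounded down to a multiple of $\varepsilon$.
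> 2. **Screen.** Put $S_0=A$ and $W=\emptyset$. For $r=0,1,\dots$, while $r<\log_2L$ and $|S_r|\ge16B$, run stage $r$:
>    - Teams $2^r,\dots,2^{r+1}-1$ together measure $S_r$ with $m$ pulls.
>    - Let $S_r^-$ and $S_r^+$ be the $\lceil|S_r|/8\rceil$ arms with the lowest and the highest estimates, respectively. Put $S_{r+1}=S_r^-\cup S_r^+$.
>    - Add to $W$ a uniform $2B$-subset of $S_r^-$ and a uniform element of $S_r^+$.
>
>    When the loop ends, add the last set $S_r$ to $W$.
> 3. **Check.** All teams together measure $W$ with $m$ pulls. Remove from $A$ the arms of $W$ whose estimate is more than $3\varepsilon$ below the largest.
> 4. **Sweep.** Run this step only if Step 3 removed at least $B$ arms. Draw a uniform, pairwise independent hash function $h$ from arms to teams. In parallel, each team $g$ measures $A\cap h^{-1}(g)$ with $Lm$ pulls. When all have finished, remove the arms whose estimate is more than $3\varepsilon$ below the largest.

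Each step uses only its own estimates. Since $L$ is a power of two, $h$ can be a truncated random affine map over $\mathrm{GF}(2^L)$, described by $2L$ bits.

## 4 Theoretical Results for Regret and Communication Cost

### 4.1 Main Results

We begin with the performance of the estimator, and then state the two bounds.

**Lemma 1.** *Conditionally on everything before a measurement, each estimate $\hat\mu(i)$ is unbiased, has variance at most $1/(2n|J|)$, and satisfies*
$$\Pr[|\hat\mu(i)-\mu(i)|>x]\le2e^{-n|J|x^2}.$$
*Each report on arm $i$ has expected length at most $4+\sqrt n\,|\mu(i)-\theta|$.*

**Theorem 1 (Lower bound).** *For every $C\ge1$ there is $c>0$ with the following property. Suppose that $s\ge c^{-1}\ln M$ and that an algorithm satisfies (1) on all Bernoulli instances. For every $\Delta\in(0,1/4]$ there is a Bernoulli instance, with one optimal arm and $K-1$ arms of gap $\Delta$, on which its expected number of messages is at least*
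$$
c\,\frac{Ks}{L}\,\ln\Big(\frac cs\min\Big\{\frac TK,\frac1{M\Delta^2}\Big\}\Big)-1 .
$$

**Theorem 2 (Upper bound).** *For $L^2\le s\le M/L$, Screen-bandit has the following properties on every instance, with absolute implied constants.*

*(i) (Worst-agent regret)*
$$\mathbb E[R_T^{\max}]=O\Big(\sum_{i:\Delta_i>0}\Big(\frac1{s\Delta_i}+\Delta_i\Big)\Big).$$

*(ii) (Communication cost) The expected number of messages is*
$$O\big((Ks/L+sL^5+M)\log(2T)\big).$$
*If the optimal arm is unique, $\log(2T)$ may be replaced by $\log(2/\Delta)$.*

**Corollary 1.** *Fix a sufficiently large constant $C$ and let $s=\lfloor M/L\rfloor$. Suppose that $M\ge L^3$, $K\ge L^6$ and $T\ge(KM)^3$, with $T$ large in terms of $C$. Consider the algorithms that satisfy (1).*

*(i) Let $KM/T\le\Delta\le M^{-2}$. Over instances with a unique optimal arm and all other gaps at least $\Delta$, the best achievable worst-case expected number of messages is*
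$$\Theta\Big(\frac{KM\log\Delta^{-1}}{\log^2T}\Big).$$

*(ii) Over all instances it is $\Theta(KM/\log T)$ messages, that is, $\Theta(KM)$ bits.*

*Proof.* Here $L=\Theta(\log T)$, $s\ge L^2\ge c^{-1}\ln M$ and $sL^5+M=O(Ks/L)$. The argument of the logarithm in Theorem 1 is at least $c/\Delta$. This gives (i). For (ii), take $\Delta=KM/T$ in the lower bound and use the general form of Theorem 2(ii). ∎

We outline the ideas here and give full proofs in Appendix A. For Theorem 1, start from $K$ identical arms and move one of them by $\pm d$. If it moves down, it is the only suboptimal arm, so (1) forbids *every* agent to pull it much more than $1/(sd^2)$ times. If it moves up, some agent must pull it more often than that. The system must therefore find the sign while each agent holds only about a $1/s$ fraction of the necessary evidence. This takes $\Omega(s)$ bits about that arm. We show that these costs add over the $K$ arms and over the dyadic values of $d$.

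For Theorem 2, a bad arm is likely either to reach the Check step or to be displaced by many arms that are nearly as bad. In the second case, there are enough bad arms for a random division among the teams to be fair, and the Sweep step removes them.

### 4.2 Discussion

**Optimality.** The two logarithms saved over [1] have different sources. A report takes $O(1)$ bits, so about $\log T$ reports fit in one message. In addition, the regret allowance contains a factor $\log T$, so only $M/\log T$ agents need to watch a typical arm. Theorem 1 shows that nothing else can be saved. It holds for every $K\ge2$; the condition $K\ge L^6$ is needed only for the matching upper bound.

**Influence of $s$.** For group regret, the trade-off with communication is abrupt: about $M$ messages are needed for any substantial gain, and slightly more give the full gain [3]. For the worst agent it is linear. Let $L^2\le s\le M/L$ and $K\ge\max\{L^6,ML/s\}$, with $T$ and $\Delta$ as in Corollary 1. The two theorems then give $\Theta(Ks\log\Delta^{-1})$ bits.

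**Weaker guarantees.** The following statement shows which features of (1) are expensive. Its algorithm is the division of arms from [3], combined with a random rotation.

**Proposition 1.** *There is an algorithm with $O((K+M)\log(2T))$ messages for which*
$$\max_j\mathbb E[R_T^j]=O\Big(\sum_{i:\Delta_i>0}\Big(\frac L{M\Delta_i}+1\Big)\Big)$$
*on every instance. The same bound holds for $\mathbb E[R_T^{\max}]$ when the optimal arm is unique.*

**Near ties.** Exact ties are not essential to Theorem 1. Elimination algorithms, DoE-bandit included, satisfy the usual refined bound in which, for every $\lambda>0$, the sum in (1) is restricted to $\Delta_i>\lambda$ and $\lambda T$ is added. Suppose that this refined bound is required only when the optimal arm is unique. For fixed $T$, the worst-agent regret is continuous in the Bernoulli means. Approximating a tied instance and then letting $\lambda\to0$ gives (1), so Theorem 1 still applies.

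## 5 Conclusions

The product $KM$ in the cost of DoE-bandit is the price of dividing regret evenly within each run. For many arms and agents we have determined that price up to a constant factor. Our constants and polylogarithmic thresholds are large, and Screen-bandit is meant to establish tightness rather than practical performance. It also uses a coordinator, which DoE-bandit does not. The exact cost when $K$ or $M$ lies below these thresholds is not settled here.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We may assume that $C$ is an integer and that $s\ge2\cdot10^6\,C\ln(10M)$. For $l\ge0$ put
$$
d_l=2^{-l}/s,\qquad n_l=20Cs\,4^l,\qquad\kappa=n_ld_l^2=20C/s .
$$
Let $\ell$ be the number of $l\ge0$ with $n_l\le\min\{T/K,\ 1/(800M\Delta^2)\}$. Then
$$
\ell\ge\log_4\frac{\min\{T/K,\ 1/(M\Delta^2)\}}{16000\,Cs}.\tag{2}
$$
If $\ell=0$ there is nothing to prove. Otherwise let $t=Kn_{\ell-1}\le T$. We consider only the first $t$ slots and the scales $0\le l<\ell$.

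Let $P_0$ refer to the Bernoulli instance with all means $1/2$. Let $P_{i,d}$ refer to the same instance with the mean of arm $i$ changed to $1/2+d$.

**Step 1: regret forces a test.** Let $E_{i,l}$ be the event that some agent pulls arm $i$ more than $n_l$ times in the first $t$ slots. An arm of gap $d_l$ contributes at most $2C2^l=n_ld_l/10$ to the right side of (1).

Under $P_{i,-d_l}$ there is one such arm, and $E_{i,l}$ implies $R_T^{\max}\ge n_ld_l$. Under $P_{i,d_l}$ there are $K-1$ such arms, and the complement of $E_{i,l}$ implies $R_T^{\max}\ge(t-n_l)d_l\ge(K-1)n_ld_l$. Markov's inequality gives
$$
P_{i,-d_l}(E_{i,l})\le\tfrac1{10},\qquad P_{i,d_l}(E_{i,l})\ge\tfrac9{10}.\tag{3}
$$

**Step 2: few messages are sent under $P_0$.** Let $\bar N$ be the largest expected number of messages among the instances $P_{i,\Delta}$. This is the quantity to be bounded, and we may assume it is finite. Put $N=\lfloor20\bar N\rfloor+1$, and let $F$ be the event that at least $N$ messages are sent before slot $t$. Then $P_{i,\Delta}(F)\le1/20$ for every $i$.

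Under $P_0$, some arm $i$ receives at most $Mt/K=Mn_{\ell-1}$ pulls in expectation during the first $t$ slots. The divergence of $\mathrm{Ber}(1/2)$ from $\mathrm{Ber}(1/2+\Delta)$ is $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. The chain rule and Pinsker's inequality give
$$
P_0(F)\le\tfrac1{20}+\sqrt{2Mn_{\ell-1}\Delta^2}\le\tfrac1{10}.\tag{4}
$$

**Step 3: a short summary of the run.** Let the $u$-th reward of agent $j$ from arm $i$ be $(1+Y_{j,i,u})/2$, where $Y_{j,i,u}\in\{\pm1\}$ and $u\le t$. Write $Y_j$ for the table of agent $j$. Fix all private and shared coins, so that the run is a function of $Y=(Y_1,\dots,Y_M)$.

The *record* of a message lists its slot, round, sender, addressee (or "all") and content. Order the records by time, then by sender, then in the sender's own order. Define a summary $\Pi$ as follows.

- On $F$, it consists of the first $N$ records.
- Off $F$, it consists of all records before slot $t$ and, for each $(i,l)$, the least index of an agent that witnesses $E_{i,l}$, or "none".

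There are fewer than $e^{2L}$ possible records. Hence $\Pi$ takes at most $e^H$ values, where
$$
H=2LN+K\ell\ln(M+1).
$$
Both $E_{i,l}\cup F$ and $E_{i,l}\setminus F$ are determined by $\Pi$.

Each set $\{\Pi=\pi\}$ is a product $\mathcal Y_1\times\dots\times\mathcal Y_M$. To see this, run agent $j$ alone on $Y_j$, feeding it the messages that $\pi$ addresses to it. Let $\mathcal Y_j$ consist of the tables on which it sends exactly the messages that $\pi$ attributes to it. If $\pi$ has $N$ records, require this only up to the position of the last record. Otherwise, require also for each $(i,l)$ that $j$ is a witness if it is the listed agent, and is not a witness if the listed index is larger than $j$ or is "none". Induction over the rounds shows that $\Pi=\pi$ exactly when $Y_j\in\mathcal Y_j$ for all $j$. This accounts for any information carried by timing or silence.

**Step 4: a short summary cannot pass all the tests.** For $\sigma=\pm1$, let $Q^\sigma_{i,l}$ be the law of $Y$ with independent entries in which $Y_{j,i,u}$ has mean $2\sigma d_l$ for all $j$ and all $u\le n_l$, and every other entry is uniform. The next lemma is proved in Section A.4.

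**Lemma 2.** *Suppose that $d_0\le1/4$ and $\kappa\le1/(32\ln(10M))$. Let $\Pi$ be a function of $Y$ with at most $e^H$ values, whose level sets are products over the agents. For each $\sigma$ there are numbers $V^\sigma_{i,l}\ge0$ with*
$$\sum_{i,l}V^\sigma_{i,l}\le216\,\kappa H$$
*such that the total variation distance $\tau^\sigma_{i,l}$ between the laws of $\Pi$ under $Q^\sigma_{i,l}$ and $P_0$ satisfies*
$$\tau^\sigma_{i,l}\le\tfrac1{10}+\sqrt{V^\sigma_{i,l}}+4V^\sigma_{i,l}.$$

Our assumption on $s$ implies the hypotheses. Average $\tau$ and $V$ over the coins. By Jensen's inequality, both conclusions remain true.

The event $E_{i,l}$ does not depend on the entries $Y_{j,i,u}$ with $u>n_l$, because it has already occurred when any of them is read. Thus $Q^\sigma_{i,l}(E_{i,l})=P_{i,\sigma d_l}(E_{i,l})$. Dropping the indices $i,l$ and using (3) and (4),
$$
\tfrac9{10}\le Q^+(E\cup F)\le P_0(E\setminus F)+P_0(F)+\tau^+\le Q^-(E)+\tfrac1{10}+\tau^++\tau^-\le\tfrac2{10}+\tau^++\tau^- .
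$$
So for every $(i,l)$, one of the two signs has $\tau\ge7/20$. For that sign $\sqrt V+4V\ge1/4$, and hence $V\ge1/64$. Summing over $(i,l)$ and both signs,
$$
K\ell/64\le432\,\kappa H,\qquad\text{so}\qquad H\ge\frac{K\ell s}{10^6C}.
$$
The term $K\ell\ln(M+1)$ is at most half of the last expression. Therefore $N\ge K\ell s/(4\cdot10^6CL)$. The theorem follows from $\bar N\ge(N-1)/20$ and (2). ∎

### A.2 Proof of Theorem 2

For the analysis, complete the phase that is in progress at time $T$. Call the run *clean* as long as every estimate of Step 1 has error at most $\varepsilon\sqrt L$ and every estimate of Steps 3 and 4 has error at most $\varepsilon$. Since $ms=\varepsilon^{-2}$, Lemma 1 bounds the probability of each violation by $2e^{-L}$. At most $T$ phases are begun, so the run stays clean except with probability $6KTe^{-L}$.

Up to time $T$, any run has $R_T^{\max}\le T\max_i\Delta_i$. It also sends $O(KMT)$ messages, because instructions cost $O(K)$ messages per agent and slot, and a report on $n$ pulls has $O(n)$ bits. Runs that are not clean therefore contribute at most $\max_i\Delta_i$ to the expected regret and $O(1)$ to the expected number of messages.

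In a clean run, the removal rules give three facts:

- No optimal arm is removed.
- Every arm removed in Step 3 has gap greater than $\varepsilon$.
- After Step 1,
$$
\Delta_i\le4\varepsilon\sqrt L\ \text{ for all }i\in A,\qquad|\theta-\mu^*|\le2\varepsilon\sqrt L.\tag{5}
$$

**Proof for the regret.** Consider a phase that starts clean, and let $k=|A|$ and $\Gamma=\sum_{i\in A}\Delta_i$ at its start. In the measurements of Steps 1–3, each agent pulls each arm at most $3m$ times, because the stages of Step 2 use disjoint teams. These pulls cost each agent at most $3m\Gamma$. Since $|S_{r+1}|\le|S_r|/4+2\le|S_r|/3$, the three steps last at most $3.5km$ slots.

For weights $w_i\ge0$, let $X_g=\sum_{i:h(i)=g}w_i$. Pairwise independence gives
$$
\mathbb E\max_gX_g\le\frac1L\sum_iw_i+\Big(\sum_g\operatorname{Var}X_g\Big)^{1/2}\le\frac1L\sum_iw_i+\Big(\sum_iw_i^2\Big)^{1/2}.\tag{6}
$$
Suppose that Step 4 is reached in a clean run. Then $k\ge B$ and $\Gamma\ge B\varepsilon$. By (5) and $L\ge16$, the remaining candidates satisfy
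$$\sum_i\Delta_i^2\le4\varepsilon\sqrt L\,\Gamma\le\Gamma^2/L^2.$$
Apply (6) to these candidates with $w_i=\Delta_i$. The expected largest measuring regret in Step 4 is at most $Lm\cdot2\Gamma/L=2m\Gamma$. Apply (6) with $w_i=1$. The expected duration of Step 4 is at most $Lm(k/L+\sqrt k)\le2km$.

The filler is common to all agents, has expected gap $\Gamma/k$, and is independent of the measurements and their duration. It adds at most $5.5m\Gamma$ to the expected largest regret. Counting only outcomes in which the phase ends clean, the expected largest regret in the phase is thus at most $11m\Gamma$.

It remains to bound how long an arm stays in $A$. The next lemma is proved in Section A.5.

**Lemma 3.** *Suppose that a phase starts clean and $\Delta_i\ge128\varepsilon$. The conditional probability that it ends clean with $i\in A$ is at most $1/8$.*

Let $p_i$ be the first phase with $128\varepsilon\le\Delta_i$, so that $4^{p_i}=O(1+1/(s\Delta_i^2))$. By Lemma 3, phase $p$ starts clean with $i\in A$ with probability at most $\min\{1,8^{p_i-p}\}$. The maximum of a sum is at most the sum of the maxima, so
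$$
\mathbb E[R_T^{\max}]\le\max_i\Delta_i+11\sum_{i:\Delta_i>0}\Delta_i\sum_{p\ge0}4^p\min\{1,8^{p_i-p}\}=O\Big(\sum_{i:\Delta_i>0}\Delta_i4^{p_i}\Big).
$$
This proves (i).

**Proof for the communication cost.** Phase $p$ lasts at least $4^p$ slots, so $O(\log(2T))$ phases are begun. In particular, $p$, $n$ and $\theta$ have $O(L)$-bit descriptions. Moreover $4\varepsilon\sqrt L\le2^{-p}$. By (5), a clean run with a unique optimal arm therefore has $O(\log(2/\Delta))$ phases. We bound the expected cost of one phase while the run is clean.

*Reports.* In the very first measurement, $\sqrt n\,|\mu(i)-\theta|\le1$. In every later one, (5) for the current or the previous phase gives
$$\sqrt n\,|\mu(i)-\theta|\le\sqrt{Lm}\cdot12\varepsilon\sqrt L=12L/\sqrt s\le12.$$
By Lemma 1, each report has expected length $O(1)$.

Steps 1 and 4 each produce at most $Ks$ reports. Step 2 produces at most $\sum_r2^rs\cdot K3^{-r}\le3Ks$. The set $W$ consists of at most $K3^{-\log_2L}$ arms together with $O(B\log L)$ others, so Step 3 produces $O(Ks+sL^4\log L)$ reports.

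*Instructions.* A set of at most $K3^{-r}$ arms can be described in $O(K(r+1)3^{-r}+L)$ bits, and it is sent to $2^rs$ agents. Summing over $r\le\log_2L$ gives $O(Ks+ML)$ bits. This covers Step 1, Step 2 and the first part of $W$. Listing the rest of $W$ to all teams takes $O(sL^5\log L)$ bits. In Step 4, each member of team $g$ receives $h$ and a bitmap of $A$ within $h^{-1}(g)$, for a total of $O(Ks+ML)$ bits.

Each agent exchanges $O(1)$ transmissions with the coordinator per phase. Headers, the filler and padding to whole messages thus add $O(M)$ messages. Dividing the bit counts by $L$ gives $O(Ks/L+sL^5+M)$ expected messages per phase, which proves (ii). ∎

### A.3 Proof of Lemma 1

The error $\theta+Z^j(i)/\sqrt n-\mu(i)$ is the sum of $\bar X^j(i)-\mu(i)$ and a rounding error. Given the rewards, the rounding error has mean zero and lies in an interval of length $1/\sqrt n$. By Hoeffding's lemma, each part contributes a sub-Gaussian variance proxy of $1/(4n)$. The average over the independent agents of $J$ has proxy $1/(2n|J|)$, which gives the variance and tail bounds.

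For the length, use $|Z^j(i)|\le1+\sqrt n\,|\bar X^j(i)-\theta|$ and $\sqrt n\,\mathbb E|\bar X^j(i)-\mu(i)|\le1/2$. ∎

### A.4 Proof of Lemma 2

Truncating likelihood ratios and exploiting the product structure follow [8]. Bounding conditional means through sub-Gaussianity follows [11]. The additional point is that nested samples at different scales are nearly orthogonal.

Fix $\sigma$. Expectations are under $P_0$. The density of $Q^\sigma_{i,l}$ with respect to $P_0$ is $\prod_j\Lambda_{j,i,l}$, where
$$\Lambda_{j,i,l}=\prod_{u\le n_l}(1+2\sigma d_lY_{j,i,u}).$$

**Truncation.** We have $\ln\Lambda_{j,i,l}\le2\sigma d_l\sum_{u\le n_l}Y_{j,i,u}$. Under $Q^\sigma_{i,l}$, the right side has mean $4\kappa\le\ln2-\frac12$. Hoeffding's inequality gives
$$Q^\sigma_{i,l}(\Lambda_{j,i,l}>2)\le e^{-1/(32\kappa)}\le\frac1{10M}.$$
Consequently $a_l:=\mathbb E\min\{\Lambda_{j,i,l},2\}\ge1-1/(10M)$. Put
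$$f_{j,i,l}=\min\{\Lambda_{j,i,l},2\}/a_l-1 ,$$
which has mean zero. The densities $\Lambda_{j,i,l}$ and $1+f_{j,i,l}$ both dominate a function of integral $a_l$, so their total variation distance is at most $1/(10M)$. Hence the law $\tilde Q_{i,l}$ with density $\prod_j(1+f_{j,i,l})$ is within $1/10$ of $Q^\sigma_{i,l}$.

**All scales together.** Flipping one entry changes $\ln\Lambda_{j,i,l}$ by at most $\ln\frac{1+2d_l}{1-2d_l}\le16d_l/3$. The map $x\mapsto\min\{e^x,2\}$ is 2-Lipschitz, so $f_{j,i,l}$ changes by at most $12d_l$.

For a real vector $b$, let $g=\sum_{j,i,l}b_{j,i,l}f_{j,i,l}$. Flipping $Y_{j,i,u}$ changes $g$ by at most $12\sum_{l:n_l\ge u}|b_{j,i,l}|d_l$. Since $d_ld_{l'}\min\{n_l,n_{l'}\}=\kappa2^{-|l-l'|}$, the squares of these bounds sum to
$$
144\,\kappa\sum_{j,i}\sum_{l,l'}|b_{j,i,l}||b_{j,i,l'}|\,2^{-|l-l'|}\le432\,\kappa\|b\|^2 .
$$
The bounded differences inequality, in its exponential moment form, gives $\mathbb Ee^g\le e^{54\kappa\|b\|^2}$.

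Let $x(\pi)$ be the vector with entries $x_{j,i,l}(\pi)=\mathbb E[f_{j,i,l}\mid\Pi=\pi]$. By Jensen's inequality,
$$e^{\langle b,x(\pi)\rangle}\le\mathbb E[e^g\mid\Pi=\pi]\le\frac{e^{54\kappa\|b\|^2}}{P_0(\Pi=\pi)}.$$
Taking $b=x(\pi)/(108\kappa)$ yields $\|x(\pi)\|^2\le216\,\kappa\ln(1/P_0(\Pi=\pi))$. Define
$$V^\sigma_{i,l}=\sum_j\mathbb E\,x_{j,i,l}(\Pi)^2.$$
The entropy of $\Pi$ is at most $H$, so $\sum_{i,l}V^\sigma_{i,l}\le216\,\kappa H$.

**One test.** Fix $(i,l)$ and write $f_j=f_{j,i,l}$ and $x_j=x_{j,i,l}(\Pi)$. The level sets of $\Pi$ are products, so the tables $Y_j$ remain independent given $\Pi$. This has two consequences. The likelihood ratio of $\Pi$ under $\tilde Q_{i,l}$ is $\prod_j(1+x_j)$. Also, $\mathbb E[x_jx_{j'}]=\mathbb E[f_jf_{j'}]=0$ for $j\ne j'$.

We claim that
$$
\Big(1-\prod_j(1+x_j)\Big)_+\le\Big|\sum_jx_j\Big|+4\sum_jx_j^2 .
$$
If some $|x_j|>1/2$, the right side exceeds $1$ and the left side is at most $1$. Otherwise the claim follows from $\ln(1+x)\ge x-x^2$ and $e^y\ge1+y$.

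The expectation of the left side is the total variation distance between the laws of $\Pi$ under $\tilde Q_{i,l}$ and $P_0$. By orthogonality, the expectation of the right side is at most $\sqrt{V^\sigma_{i,l}}+4V^\sigma_{i,l}$. Adding the truncation error $1/10$ finishes the proof. ∎

### A.5 Proof of Lemma 3

Fix an optimal arm $i^*$. We may condition on Step 1 ending clean with $i\in A$. Then $i^*\in A$ as well.

Put $\gamma=\Delta_i/8$. Call an arm of $S_r$ *inaccurate* if its estimate in stage $r$ has error greater than $\gamma$. By Lemma 1 and Chebyshev's inequality, this has conditional probability at most $\eta_r=\varepsilon^2/(2^{r+1}\gamma^2)$. Each of $S_r^-$ and $S_r^+$ contains at least an eighth of $S_r$, so the expected fraction of inaccurate arms in each is at most $8\eta_r$.

Say that stage $r$ *fails* if one of the following occurs:

- Arm $i$ or arm $i^*$ is in $S_r$ and is inaccurate. This has probability at most $2\eta_r$.
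- The arm drawn from $S_r^+$ is inaccurate. This has probability at most $8\eta_r$.
- More than $B$ of the $2B$ arms drawn from $S_r^-$ are inaccurate. By Markov's inequality, this has probability at most $16\eta_r$.

Since $\gamma\ge16\varepsilon$, some stage fails with probability at most $26\sum_r\eta_r\le26/256<1/8$. Suppose that no stage fails and that the phase ends clean. We show that $i$ is removed.

The set $W$ contains an arm $a$ with $\mu(a)\ge\mu^*-2\gamma$. Indeed, either $i^*$ reaches the last set of Step 2, or it is dropped at some stage $r$. In the latter case, the arm drawn from $S_r^+$ is accurate and its estimate is at least that of $i^*$.

In the same way, either $i\in W$, or $i$ is dropped at some stage and $W$ contains $B$ arms of mean at most $\mu(i)+2\gamma$.

Any arm of $W$ with mean at most $\mu(i)+2\gamma$ lies at least $\Delta_i-4\gamma=\Delta_i/2>5\varepsilon$ below $a$, so Step 3 removes it. Hence either Step 3 removes $i$, or Step 4 is run. Step 4 compares $i$ with $i^*$ and removes it, because $\Delta_i>5\varepsilon$. ∎

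### A.6 Proof of Proposition 1

Replace each reward by a random bit with the same mean. In phase $p\ge0$, with $k$ candidates, the coordinator lists each candidate $M4^p$ times in a row. It cuts the list into $M$ consecutive pieces of length $k4^p$ and assigns them to the agents by a uniform cyclic shift. The agents make these pulls and return one sum for each arm in their piece. With $e_p=2^{-p}\sqrt{L/M}$, the coordinator removes the arms whose average is more than $2e_p$ below the largest.

At most $K+M$ pairs of an agent and an arm occur in a phase, and each costs $O(1)$ messages. There are $O(\log(2T))$ phases, which gives the message bound.

By Hoeffding's inequality, all averages have error at most $e_p$ except with probability $2KTe^{-2L}$. The exceptional event contributes at most $\max_i\Delta_i$ to either regret. Outside it, optimal arms are never removed, and arm $i$ is a candidate in phase $p\ge1$ only if $\Delta_i\le8e_p$.

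Because of the random shift, each agent pulls each candidate $4^p=L/(Me_p^2)$ times in expectation in phase $p$. Summing over the phases gives $O(1+L/(M\Delta_i^2))$ expected pulls of arm $i$. This proves the first bound.

Now suppose that the optimal arm is unique. Phase 0 costs any agent at most $K\le2(K-1)$. A later phase costs nothing if $k=1$, and otherwise costs any agent at most
$$8e_pk4^p\le16(k-1)\frac L{Me_p}.$$
Charge $16L/(Me_p)$ to each of the $k-1$ suboptimal candidates. Arm $i$ is charged only while $e_p\ge\Delta_i/8$, so its total charge is $O(L/(M\Delta_i))$. This proves the second bound. ∎
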